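# GLOBAL KL CONVERGENCE RATE FOR STEIN VARIATIONAL GRADIENT DESCENT WITH SMOOTH REWEIGHTED KERNELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider population-limit Stein Variational Gradient Descent (SVGD) with the reweighted kernel $p_*(x)^{-1/2}\tilde k_\sigma(x-y)p_*(y)^{-1/2}$, where $p_*$ is the target. For smooth $\tilde k$, such as the RBF kernel, linear KL convergence to an $\epsilon$-neighborhood of $p_*$ has been known only for a start close to $p_*$, and only if the unknown trajectory is assumed to stay smooth and warm. We remove all three conditions. If $\ln p_*$ is $L$-smooth and $p_*$ satisfies a Poincaré inequality with constant $\mu$, then from every initialization of finite KL divergence, and for every small enough bandwidth, the KL divergence at time $t$ is at most $(e^{\mu t}-1)^{-1}+\epsilon$. For the RBF kernel and a Gaussian cold start, a bandwidth that is inverse polynomial in the dimension, $L/\mu$ and $1/\epsilon$ suffices. The proof does not use a Stein log-Sobolev inequality, which is false for this kernel.

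## 1 INTRODUCTION

Sampling from a density $p_*=e^{-f_*}$ on $\mathbb R^d$ can be posed as minimizing the KL divergence $H_{p_*}(p)=\int p\ln(p/p_*)\,dx$. Langevin dynamics follows the Wasserstein gradient of this objective and converges linearly under a log-Sobolev inequality (LSI); see Vempala & Wibisono (2019). SVGD (Liu & Wang, 2016) is a deterministic alternative that follows a kernel-smoothed gradient. Its general guarantees concern the kernelized Stein discrepancy (Liu, 2017; Korba et al., 2020), which is much weaker than KL.

Two kinds of KL rates are available for noiseless SVGD. The first rests on the Stein log-Sobolev inequality (SLSI) of Duncan et al. (2019), who also proposed the weights $p_*^{-1/2}$. Carrillo et al. (2024; 2026) obtain SLSI and global linear convergence for weighted kernels whose Fourier transform decays like $|\xi|^{-2}$. Such kernels are singular when $d\ge2$. With the weights $p_*^{-1/2}$ and the RBF kernel, SLSI fails even for a Gaussian target (Carrillo et al., 2024, Theorem 1.4).

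The second kind allows smoother kernels but is local. Chizat et al. (2026) prove polynomial rates on the torus for Riesz-type kernels and regular data near the target. Our starting point is *Local KL Convergence Rate for Stein Variational Gradient Descent with Reweighted Kernel*, cited as [LKL]. Its Theorem 3.1 gives the rate $e^{-\mu t/16}$, up to an arbitrarily small error, for smooth $\mu$-LSI targets. It requires $\chi^2(p_0,p_*)\le1/4$. It also assumes that $\ln p_t$ is $L$-smooth and $p_t/p_*\le\beta$ **for all $t$**, and these two hypotheses are supported there only by experiments. Its bandwidth is at most a multiple of $1/\int\sqrt{p_*}\,dx$, which is $(8\pi)^{-d/4}$ for the standard Gaussian.

The difficulty is that KL sees oscillations at every scale, while a smooth kernel hardly sees those below its bandwidth. We do not try to propagate regularity. We show instead that the large scales of the flow already dissipate all but $\epsilon$ of the initial KL divergence, so little can remain at small scales.

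Our contributions are the following.

- We prove KL convergence to any neighborhood of $p_*$ from **every** initialization of finite KL divergence, with no smoothness or warmness hypothesis on the trajectory. LSI is weakened to a Poincaré inequality, the rate improves from $\mu/16$ to $\mu$, and the time needed does not depend on $p_0$ or $d$.
- The inverse bandwidth is polynomial in $d$ and in the **logarithm** of the initial warmness, which covers cold starts. For the RBF kernel we also construct the flow. To our knowledge, this is the first global KL rate for this flow with a smooth kernel.

## 2 PRELIMINARIES

This section defines the dynamics and recalls its zero-bandwidth limit.

**Notations.** The symbol $|\cdot|$ is the Euclidean or Frobenius norm. Integrals written without a differential are against $p_*(x)dx$. So are the spaces $L^a$, $H^1$ and the norms $\|\cdot\|_a$, with $\|\cdot\|=\|\cdot\|_2$. Convolutions and $L^2(dx)$ refer to Lebesgue measure. We write $\mathrm{Ent}(u)=\int u\ln u$, $H_0=H_{p_*}(p_0)$, $\mathcal L=\Delta-\nabla f_*\cdot\nabla$ and $P_s=e^{s\mathcal L}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

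### 2.1 SVGD with a reweighted kernel

Let $\omega$ be an even probability density and $\omega_\sigma=\sigma^{-d}\omega(\cdot/\sigma)$. The kernel is

$$k(x,y)=p_*(x)^{-1/2}\,\tilde k_\sigma(x-y)\,p_*(y)^{-1/2},\qquad \tilde k_\sigma=\omega_\sigma*\omega_\sigma .$$

For a density $p$, define

$$h=\frac p{p_*},\quad g=\frac p{\sqrt{p_*}},\quad q=\frac{\omega_\sigma*g}{\sqrt{p_*}},\quad G=\nabla(\omega_\sigma*g)+\tfrac12\omega_\sigma*(g\nabla f_*),\quad D=\int|G|^2dx .$$

The SVGD velocity $\int[\nabla_yk(x,y)-k(x,y)\nabla f_*(y)]p(y)\,dy$ equals $\phi=-p_*^{-1/2}\,\omega_\sigma*G$, and $D$ is the squared Stein discrepancy.

**Definition 2.1.** An *SVGD flow* is a weakly continuous curve of densities $(p_t)_{t\ge0}$, with $q_t\in L^2$ for a.e. $t$, that solves $\partial_tp_t+\nabla\cdot(p_t\phi_t)=0$ in distributions and satisfies

$$H_{p_*}(p_t)+\int_0^tD_\tau\,d\tau\le H_0\qquad(t\ge0).\tag{1}$$

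The flows considered in [LKL] have $q_t\in L^2$ and satisfy (1) with equality.

### 2.2 Poincaré inequality and the zero-bandwidth limit

The $\mu$-Poincaré inequality reads $\mu\big(\|w\|^2-(\int w)^2\big)\le\|\nabla w\|^2$. It is implied by $\mu$-LSI. For $\sigma=0$, the ratio $u=p/p_*$ formally solves the weighted porous medium equation

$$\partial_tu=\tfrac12\mathcal L(u^2).\tag{2}$$

This is the chi-squared flow of Chewi et al. (2020), who showed that it converges under a Poincaré inequality and forgets its initialization. For the solutions we use (Appendix B.1), Jensen's inequality gives

$$\tfrac d{dt}\mathrm{Ent}(u_t)=-\|\nabla u_t\|^2\le-\mu(\|u_t\|^2-1)\le-\mu\big(e^{\mathrm{Ent}(u_t)}-1\big).\tag{3}$$

Hence, if $\mathrm{Ent}(u_0)\le H_0$,

$$\mathrm{Ent}(u_t)\le\Phi(t):=-\ln\big(1-(1-e^{-H_0})e^{-\mu t}\big)\le\min\Big\{H_0e^{-\mu t},\ \frac1{e^{\mu t}-1}\Big\}.\tag{4}$$

## 3 GLOBAL KL CONVERGENCE OF SVGD

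We show that (4) survives at positive bandwidth, up to $\epsilon$. Appendix A compares the result with earlier ones, and Appendix C contains the proofs for this section. Our assumptions concern only the target and the kernel.

- **[B$_1$]** $p_*$ satisfies the $\mu$-Poincaré inequality, and $\nabla f_*$ is $L$-Lipschitz.
- **[B$_2$]** For some $M\ge1$ and some probability measure $\nu$, we have $\int|z|^2\omega\,dz\le M^2$ and $|z|\,\omega(z)\le M(\omega*\nu)(z)$.

The RBF kernel $\tilde k=\mathcal N(0,I)$ satisfies [B$_2$] with $M=\sqrt d$. Indeed, for $\omega=\mathcal N(0,I/2)$ and $\nu=\mathcal N(0,I/(2d))$,

$$\frac{|z|\,\omega(z)}{(\omega*\nu)(z)}=(1+1/d)^{d/2}\,|z|\,e^{-|z|^2/(d+1)}\le\sqrt{(d+1)/2}.\tag{5}$$

Every continuous $\omega=O(|z|^{-d-3})$ also satisfies [B$_2$] for some $M$, with $\nu\propto(1+|z|)^{-d-2}$.

**Theorem 3.1.** *Assume [B$_1$] and [B$_2$]. Let $H_0<\infty$ and $0<\epsilon\le1$.*

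*(i) There is $\sigma_0>0$ such that, for all $\sigma\le\sigma_0$, every SVGD flow started at $p_0$ satisfies*

$$H_{p_*}(p_t)\le\Phi(t)+\epsilon\le\min\Big\{H_0e^{-\mu t},\ \frac1{e^{\mu t}-1}\Big\}+\epsilon\qquad\text{for all }t\ge0 .$$

*(ii) Suppose $h_0$ is weakly differentiable and the quantities*

$$R_0=\ln\big(1+\chi^2(p_0,p_*)\big),\qquad V_0=L^{-1/2}\,\mathbb E_{p_0}\Big|\nabla\ln\frac{p_0}{p_*}\Big|$$

*are finite. Then one can take*

$$\sigma_0=L^{-1/2}\,\Theta^{-C},\qquad\Theta=d+M+\frac L\mu+\frac1\epsilon+R_0+V_0,$$

*where $C$ is an absolute constant.*

The weights are unbounded, so existence of the flow needs a proof.

**Proposition 3.2.** *Assume [B$_1$] and $H_0<\infty$. For the RBF kernel with $\sigma\le\sqrt\mu/(3L\sqrt d)$, an SVGD flow started at $p_0$ exists.*

**Corollary 3.3 (cold start).** *Assume [B$_1$], and let $p_0=\mathcal N(x_*,I/L)$ with $x_*$ a minimizer of $f_*$. For the RBF kernel with $\sigma\le L^{-1/2}(d+L/\mu+1/\epsilon)^{-C}$, SVGD flows exist, and each satisfies $H_{p_*}(p_t)\le2\epsilon$ for all $t\ge\mu^{-1}\ln(1+1/\epsilon)$.*

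**Remark 1.** The hypotheses of [LKL], imposed at $t=0$ only, give $R_0\le\ln(5/4)$ and $V_0\le3\sqrt d$. We do not optimize the exponent $C$, whereas the bandwidth in [LKL] is linear in $\epsilon$. If smoothness of the trajectory is assumed, the next statement improves that dependence too.

**Proposition 3.4.** *Assume [B$_1$], [B$_2$] and $LM\sigma\le c\sqrt\mu$. If $\ln p$ is $L$-smooth and $q\in L^2$, then $\frac\mu2H_{p_*}(p)\le D+CL^2M^2\sigma^2$. Consequently, a flow of such densities with equality in (1) satisfies $H_{p_*}(p_t)\le H_0e^{-\mu t/2}+CL^2M^2\sigma^2/\mu$.*

**Remark 2.** As in [LKL], the results concern continuous time and infinitely many particles, and an error $\epsilon$ remains at fixed bandwidth. They are not bounds on computational cost. Our kernels have a nonnegative convolution square root, which [LKL] does not require. We do not claim uniqueness of the flow; the theorem holds for every flow.

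## 4 COMPARING DISSIPATIONS FOR KL CONVERGENCE

By (1), it suffices to show that $\int D_t\,dt$ is almost as large as $\int\|\nabla u_t\|^2dt$, where $u$ solves (2). Deducing convergence of energies from a lower bound on dissipation is the scheme of Sandier & Serfaty (2004). We need a version with polynomial constants, although $p_0/p_*$ may be exponentially large. The lemmas below are proved in Appendix B.

The substitution $(x,\sigma,t,\mu)\to(\sqrt Lx,\sqrt L\sigma,Lt,\mu/L)$ preserves the dynamics, so **from now on $L=1$**. Fix $T\ge1$ and $\Lambda\ge\max\{2,d,M,1/\mu,T,H_0\}$. We write $A\lesssim B$ for $A\le\Lambda^CB$, and use the scales

$$\sigma=r^8,\qquad s=r^4,\qquad\ell=r^2,\qquad r\le\Lambda^{-C_0},$$

where $C_0$ is a large absolute constant. Call $u_0\in\mathrm{Dom}\,\mathcal L$ *$\Lambda$-regular* if

$$\textstyle\int u_0=1,\qquad e^{-\Lambda}\le u_0\le e^\Lambda,\qquad|\nabla u_0|\le\Lambda u_0,\qquad\mathcal Lu_0\le\Lambda u_0 .$$

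Throughout this section, $p_t$ is an SVGD flow and $u$ solves (2) from a $\Lambda$-regular $u_0$. Let $\mathcal K=\{\varphi\in H^1:|\varphi|\le1\}$.

### 4.1 Kernel approximation at large scales

After smoothing, the SVGD density ratio nearly solves (2). The proof starts from the mollifier commutator estimate used for blob methods (Lions & Mas-Gallic, 2001; Craig et al., 2022).

**Lemma 4.1.** *The curve $U_t=P_sh_t$ belongs to $W^{1,1}(0,T;L^1)$. For a.e. $t$, we have $U_t\in L^2$ and*

$$\|\nabla P_rU_t\|^2\le D_t+\Lambda^Cr(1+D_t).\tag{6}$$

*For a.e. $t$, there is also a bounded $\psi\ge0$ with $\|\psi\|_{H^1}^2\lesssim1+D_t$ and*

$$\|\psi^2-U_t^2\|_1+\sup_{\varphi\in\mathcal K}\Big|\int\varphi\,\partial_tU_t+\int\psi\nabla\psi\cdot\nabla\varphi\Big|\lesssim s(1+D_t).\tag{7}$$

### 4.2 Reweighted error propagation

A Grönwall argument with coefficient $\sup u\approx e^\Lambda$ would not give a polynomial bandwidth. We therefore measure errors against a weight that dominates $u$, varies slowly, and has only polynomial mass.

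**Lemma 4.2.** *For $t\le T$ we have $\|\nabla u_t\|_1\lesssim1$. Moreover, there are uniformly bounded functions $m_t\ge u_t$ such that*

$$|\nabla\ln m_t|\lesssim1,\qquad\int m_t\lesssim1,\qquad\int_0^T\|m_t\|^2dt\lesssim1,\qquad\frac1{m_t}\le\frac1{m_{t'}}+(t-t')\quad(t'<t).$$

The error $z_t=U_t-u_t$ is measured by

$$N_t=\max_{\varphi\in\mathcal K}\Big\{\int\varphi z_t-\frac\ell2\int m_t|\nabla\varphi|^2\Big\}.\tag{8}$$

This functional combines $L^1$ and a weighted $H^{-1}$, the two classical contraction norms for (2). Its $L^1$ part absorbs the second error in (7), and its $H^{-1}$ part absorbs the first.

**Lemma 4.3.** *For all $t\le T$, $\ \|P_rU_t-u_t\|_1\le\|h_0-u_0\|_1+\Lambda^C\sqrt r$.*

Finally, any nonnegative function that is $L^1$-close to $u_t$ has almost as much Dirichlet energy. The constants here do not depend on the regularity of $u_0$, which lets us approximate a rough $h_0$.

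**Lemma 4.4.** *Let $J_t^2=\int u_t\big((\mathcal Lu_t)^2+|\nabla^2u_t|^2\big)$. Then $\int_0^\infty tJ_t^2dt\le(2+1/\mu)\mathrm{Ent}(u_0)$. For a.e. $t$ and all nonnegative $v\in H^1$,*

$$\|\nabla v\|^2\ge\|\nabla u_t\|^2-11J_t\|v-u_t\|_1^{1/3}.$$

## 5 CONCLUSIONS

SVGD with a smooth reweighted kernel obeys the KL bound (4) of its zero-bandwidth limit, up to $\epsilon$, globally and without hypotheses on the trajectory. An inverse polynomial bandwidth suffices from a cold start. The best exponent, and versions for discrete time and finitely many particles, remain open.

## REFERENCES

[LKL] Anonymous. Local KL convergence rate for Stein variational gradient descent with reweighted kernel. Manuscript under double-blind review.

L. Ambrosio, A. Mondino, G. Savaré. Nonlinear diffusion equations and curvature conditions in metric measure spaces. arXiv:1509.07273, 2015.

D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

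S. Banerjee, D. Kim. Quantitative target convergence and uniform-in-time propagation of chaos for Langevin-regularized SVGD. arXiv:2608.28827, 2026.

P. Bénilan, M. G. Crandall. Regularizing effects of homogeneous evolution equations. In *Contributions to Analysis and Geometry*, 1981.

J. A. Carrillo, C. Elbar, S. Fronzoni, J. Skrzeczkowski. Rate of convergence for a nonlocal-to-local limit in one dimension. arXiv:2505.07015, 2025.

J. A. Carrillo, J. Skrzeczkowski, J. Warnett. The Stein-log-Sobolev inequality and the exponential rate of convergence for the continuous Stein variational gradient descent method. arXiv:2412.10295, 2024.

J. A. Carrillo, J. Skrzeczkowski, J. Warnett. Stein variational gradient descent dynamics for highly concentrated kernels. arXiv:2605.03627, 2026.

S. Chewi, T. Le Gouic, C. Lu, T. Maunu, P. Rigollet. SVGD as a kernelized Wasserstein gradient flow of the chi-squared divergence. *NeurIPS*, 2020.

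L. Chizat, M. Colombo, R. Colombo, X. Fernández-Real. Quantitative local convergence of mean-field Stein variational gradient flow. arXiv:2605.09456, 2026.

K. Craig, K. Elamvazhuthi, M. Haberland, O. Turanova. A blob method for inhomogeneous diffusion with applications to multi-agent control and sampling. arXiv:2202.12927, 2022.

J. Dolbeault, B. Nazaret, G. Savaré. On the Bakry–Emery criterion for linear diffusions and weighted porous media equations. arXiv:0712.2211, 2007.

A. Duncan, N. Nüsken, L. Szpruch. On the geometry of Stein variational gradient descent. arXiv:1912.00894, 2019.

A. Korba, A. Salim, M. Arbel, G. Luise, A. Gretton. A non-asymptotic analysis for Stein variational gradient descent. *NeurIPS*, 2020.

P.-L. Lions, S. Mas-Gallic. Une méthode particulaire déterministe pour des équations diffusives non linéaires. *C. R. Acad. Sci. Paris*, 2001.

Q. Liu. Stein variational gradient descent as gradient flow. *NeurIPS*, 2017.

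Q. Liu, D. Wang. Stein variational gradient descent: a general purpose Bayesian inference algorithm. *NeurIPS*, 2016.

E. Sandier, S. Serfaty. Gamma-convergence of gradient flows with applications to Ginzburg–Landau. *Comm. Pure Appl. Math.*, 2004.

S. Vempala, A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. *NeurIPS*, 2019.

## A COMPARISON OF THE RATES IN SECTION 3

| Work | Kernel | Target | Initialization | Trajectory hypotheses | KL bound |
|---|---|---|---|---|---|
| [LKL] | reweighted, RBF allowed | smooth, LSI | $\chi^2\le1/4$ | smooth and warm | $H_0e^{-\mu t/16}+\epsilon$ |
| Carrillo et al. (2024; 2026) | weighted, singular for $d\ge2$ | Gaussian upper bound | finite KL | none | $H_0e^{-\lambda t}$ |
| Chizat et al. (2026) | Riesz type, order $>1$ | smooth, on the torus | regular, near $p_*$ | none | polynomial |
| Theorem 3.1 | reweighted, RBF allowed | smooth, Poincaré | finite KL | none | $\Phi(t)+\epsilon$ |

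Banerjee & Kim (2026) obtain linear KL convergence after adding Langevin noise. For the unweighted porous medium equation, Wasserstein rates as $\sigma\to0$ are given in Carrillo et al. (2025) and the works cited there. Such rates do not control KL.

## B PROOFS OF THE LEMMAS IN SECTION 4

### B.1 Standard tools

Let $\gamma_a$ be the density of $\mathcal N(0,aI)$. Since $-I\preceq\nabla^2f_*\preceq I$, the following hold for $0<s\le1$.

- (S1) $|\nabla P_sw|\le e^sP_s|\nabla w|$.
- (S2) $\|\nabla P_sw\|_\infty\le2s^{-1/2}\|w\|_\infty$.
- (S3) $|\nabla\ln P_sw|^2\le3s^{-1}\ln(\sup w/\inf w)$ for $w>0$.
- (S4) $\mathrm{Lip}(\nabla P_sw)\le16s^{-1}\|w\|_\infty$.
- (S5) $\sqrt{p_*}\,P_sw\le e^{sd/2}\gamma_{2s}*(\sqrt{p_*}\,w)$ for $w\ge0$.
- (S6) $\|w\nabla f_*\|^2\le4\|\nabla w\|^2+2d\|w\|^2$.
- (S7) $\|P_sw-w\|_1\le4(\sqrt s+s)\|\nabla w\|_1$; this one holds for all $s>0$.

Items (S1)–(S3) are the gradient bound and the reverse local Poincaré and log-Sobolev inequalities under curvature $-1$ (Bakry et al., 2014, Theorems 3.2.4, 4.7.2 and 5.5.2). For (S4), apply (S2) twice in Duhamel's formula

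$$\nabla P_sw=P_{s/2}\nabla P_{s/2}w-\int_0^{s/2}P_\theta\big(\nabla^2f_*\nabla P_{s-\theta}w\big)\,d\theta .$$

These bounds pass from smooth $f_*$ to ours by mollification. Item (S5) is the Feynman–Kac formula, since conjugation by $\sqrt{p_*}$ turns $\mathcal L$ into $\Delta-|\nabla f_*|^2/4+\Delta f_*/2$. Item (S6) follows from $\int w^2|\nabla f_*|^2=\int(w^2\Delta f_*+2w\nabla w\cdot\nabla f_*)$. Item (S7), due to Ledoux, follows from (S2) by duality.

Let $\chi_j=\chi(\cdot/j)$ be standard cutoffs. Since $\nabla f_*$ grows at most linearly, $\mathcal L\chi_j\to0$ boundedly. By cutoff and mollification, each bounded $w\in\mathrm{Dom}\,\mathcal L$ is thus a graph-norm limit of uniformly bounded $C_c^\infty$ functions. So the following consequences of integration by parts and Bochner's formula extend to such $w$:

$$\|\nabla^2w\|^2\le\|\mathcal Lw\|^2+\|\nabla w\|^2,\qquad\|\nabla w\|_4^2\le\|w\|_\infty(\|\mathcal Lw\|+2\|\nabla^2w\|),\tag{9}$$

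$$\int w\big(|\nabla^2w|^2+\nabla w^\top\nabla^2f_*\nabla w\big)=\int w(\mathcal Lw)^2+\frac32\int|\nabla w|^2\mathcal Lw.\tag{10}$$

**Solutions of (2).** We use Ambrosio et al. (2015, Theorem 3.4). Let $F\in C^1$ have $F(0)=0$ and derivative between two positive constants, and let $u_0\in H^1$. Then $\partial_tu=\mathcal LF(u)$ has a solution with $u\in H^1(0,T;L^2)$ and $F(u)\in L^2(0,T;\mathrm{Dom}\,\mathcal L)$ for every $T$, and the flow preserves mass and order.

Taking $F'(u)=u$ on $[e^{-\Lambda},e^\Lambda]$ gives a solution of (2) with values in this interval. By (9) for $w=u^2$, also $u\in L^2(0,T;\mathrm{Dom}\,\mathcal L)$. This justifies (3), which gives

$$\int_0^\infty\|\nabla u_t\|^2dt\le\mathrm{Ent}(u_0)\le\Lambda,\qquad\int_0^\infty(\|u_t\|^2-1)\,dt\le\mathrm{Ent}(u_0)/\mu.\tag{11}$$

**Comparison.** If $w\in H^2_{loc}$ is bounded and $\mathcal Lw\in L^1$, then Kato's inequality tested against $\chi_j$ gives $\int_{w>0}\mathcal Lw\le0$. Let $v\ge0$ be bounded and in $W^{1,1}(0,T;L^1)$, with $v_t^2$ of this regularity for a.e. $t$. Taking $w=\pm(u^2-v^2)$ yields

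$$\frac d{dt}\int(u-v)_+\le\int_{u>v}\big(\tfrac12\mathcal Lv^2-\partial_tv\big),\qquad\frac d{dt}\|u-v\|_1\le\big\|\tfrac12\mathcal Lv^2-\partial_tv\big\|_1.\tag{12}$$

For $\lambda>1$, the function $v_t=\lambda u_{\lambda t}$ solves (2), so $u_t\le\lambda u_{\lambda t}$. This is the estimate of Bénilan & Crandall (1981):

$$t\mapsto tu_t\ \text{ is nondecreasing}.\tag{13}$$

### B.2 Proof of Lemma 4.1

Fix a time at which $q\in L^2$ and $D<\infty$.

*Step 1: commutators.* Since $g\ge0$, [B$_2$] gives, for every Lipschitz vector field $b$,

$$\|\omega_\sigma*(gb)-(\omega_\sigma*g)b\|_{L^2(dx)}\le\mathrm{Lip}(b)\,\|(|\cdot|\omega_\sigma)*g\|_{L^2(dx)}\le\mathrm{Lip}(b)M\sigma\|q\|.\tag{14}$$

With $b=\nabla f_*$, we obtain

$$G=\sqrt{p_*}\,\nabla q+E,\qquad\|E\|_{L^2(dx)}\le M\sigma\|q\|,\qquad\|\nabla q\|\le\sqrt D+M\sigma\|q\|.\tag{15}$$

*Step 2: $h$ and $q$ agree at large scales.* We have $M^2\sigma^2\le s\le1/d$, and we claim

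$$\|P_s(h-q)\|\le CM\sigma s^{-1/2}\|q\|.\tag{16}$$

Take $w\in C_c^\infty$, and set $\xi=P_{s/2}w$ and $\Psi=\sqrt{p_*}P_sw$. Then $\int wP_s(q-h)=\int g\,(\omega_\sigma*\Psi-\Psi)\,dx$. Integrating $\nabla\Psi$ along segments gives $|\omega_\sigma*\Psi-\Psi|\le\nu'*|\nabla\Psi|$ for a measure $\nu'$ of mass at most $M\sigma$.

By (S1), (S5) and $|\nabla f_*(x)|\le|\nabla f_*(y)|+|x-y|$,

$$|\nabla\Psi|\le C\gamma_s*\big(\sqrt{p_*}(|\nabla\xi|+|\xi\nabla f_*|)\big)+C(|\cdot|\gamma_s)*(\sqrt{p_*}|\xi|).$$

Apply (5), rescaled, to the last term, and use (S6) and $\|\nabla\xi\|\le s^{-1/2}\|w\|$. This gives $|\nabla\Psi|\le\gamma_s*\Xi$, where $\Xi\ge0$ and $\|\Xi\|_{L^2(dx)}\le Cs^{-1/2}\|w\|$.

Since $\omega$ is even, Jensen's inequality gives $\gamma_s*\omega_\sigma\ge e^{-M^2\sigma^2/(2s)}\gamma_s\ge\gamma_s/2$. Thus $\|\gamma_s*g\|_{L^2(dx)}\le2\|q\|$, and

$$\int g\,(\nu'*\gamma_s*\Xi)\,dx\le2M\sigma\|q\|\,\|\Xi\|_{L^2(dx)}.$$

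This proves (16).

*Step 3: size of $q$.* By (16), $\int q\le1+CM\sigma s^{-1/2}\|q\|$. The Poincaré inequality gives $\|q\|\le\int q+\mu^{-1/2}\|\nabla q\|$. Insert (15) and absorb the small multiples of $\|q\|$ to get

$$\|q\|_{H^1}^2\lesssim1+D.\tag{17}$$

Now (6) follows from (15)–(17) and $\|\nabla P_rU\|\le\|\nabla q\|+r^{-1/2}\|U-P_sq\|$.

*Step 4: the equation.* The flux $p\phi=-g\,\omega_\sigma*G$ has $L^1(dx)$ norm at most $\|q\|\sqrt D$, which is integrable in time by (1) and (17). So $P_s\varphi$ is an admissible test function for every bounded $\varphi$. By (S2) and duality, $b\mapsto P_s(p_*^{-1}\nabla\cdot b)$ extends from $C_c^\infty$ to a bounded map $L^1(dx)\to L^1$. Hence $U\in W^{1,1}(0,T;L^1)$, and

$$\int\varphi\,\partial_tU=-\int\omega_\sigma*(g\nabla P_s\varphi)\cdot G\,dx .$$

For $|\varphi|\le1$, use (14) with (S4), and then (15) with (S2):

$$\Big|\int\varphi\,\partial_tU+\int q\nabla q\cdot\nabla P_s\varphi\Big|\le CM\sigma\big(s^{-1}\|q\|\sqrt D+s^{-1/2}\|q\|^2\big)\lesssim s(1+D).$$

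Also $\|P_sq^2-(P_sq)^2\|_1=\|q\|^2-\|P_sq\|^2\le2s\|\nabla q\|^2$. With (16), this gives $\|P_sq^2-U^2\|_1\lesssim s(1+D)$.

Both estimates remain true when $q$ is replaced by $\bar q=\min(q,\kappa)$ with $\kappa$ large, because $q^2$ and $q\nabla q$ are integrable. Put $\psi=(P_s\bar q^2)^{1/2}$. For $\varphi\in\mathcal K$, symmetry of $P_s$ gives $\int\bar q\nabla\bar q\cdot\nabla P_s\varphi=\int\psi\nabla\psi\cdot\nabla\varphi$, which proves (7). Finally, (S1) and Cauchy–Schwarz give $|\nabla\psi|\le e^s(P_s|\nabla q|^2)^{1/2}$, so $\|\psi\|_{H^1}^2\lesssim1+D$. ∎

### B.3 Proof of Lemma 4.2

*Step 1: the gradient bound.* For $a\in\mathbb R^d$, smoothness gives $p_*(x-a)^2/p_*(x)\le e^{|a|^2}p_*(x-2a)$. Hence $p_*(\cdot-a)/p_*$ lies in $L^2$ and tends to $1$ there as $a\to0$. In particular, translates of $L^2$ functions lie in $L^1$.

Apply (12) to $v=u(\cdot+a)$, for which $|\frac12\mathcal Lv^2-\partial_tv|\le|a|\,|u\nabla u|(\cdot+a)$. Divide by $|a|$ and let $a\to0$ along the $i$-th axis. By Fatou's lemma and (11),

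$$\|\partial_iu_t\|_1\le\|\partial_iu_0\|_1+\int_0^T\|u_\tau\|\,\|\nabla u_\tau\|\,d\tau\lesssim1.$$

Sum over $i\le d$.

*Step 2: a weight independent of time.* Let $W=\frac12\int_0^{2T}u_t^2dt$ and $\mathcal R=(1-\mathcal L)^{-1}=\int_0^\infty e^{-\theta}P_\theta\,d\theta$. Define the bounded function

$$n=u_0+\mathcal R(P_1W+e\,u_0).$$

By (11), $\int n\lesssim1$. Since $\mathcal L\mathcal Rw\le\mathcal Rw$ for $w\ge0$, we have $\mathcal Ln\le\Lambda n$. Also $|\nabla n|\lesssim n$: use (S1) for $P_\theta u_0$ with $\theta\le1$, and (S3) for $P_\theta u_0$ and $P_\theta W$ with $\theta\ge1$. So there is $1\le K_1\lesssim1$ with $\mathcal Ln^i\le K_1n^i$ for $i=2,3,4$.

Since $\mathcal LW=u_{2T}-u_0\ge-u_0$, we have $W\le P_\theta W+\int_0^\theta P_{\theta'}u_0\,d\theta'$. Averaging against $e^{1-\theta}d\theta$ on $[1,\infty)$ gives $W\le n$. By (13), for $t\le T$,

$$tu_t^2/4=\tfrac12\int_t^{2t}(tu_t/\tau)^2d\tau\le W\le n.\tag{18}$$

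*Step 3: a barrier.* Let $K=13K_1$ and $v=Kn+K^3tn^2$, so that $v_0\ge u_0$. On $\{u>v\}$, (18) forces $K^2tn<4$, and hence $v\le5Kn$. On this set,

$$\tfrac12\mathcal Lv^2\le\tfrac12K_1v^2\le K^3n^2=\partial_tv .$$

So $u\le v$ by (12). Therefore $u\le5Kn$: use $u\le v$ where $K^2tn\le4$, and (18) elsewhere.

*Step 4: a weight that decays in time.* By (13), $\mathcal Lu^2=2\partial_tu\ge-2u/t$. Thus $w=u_t^2+t^{-2}$ satisfies $\mathcal Lw\ge-w$, and so $w\le eP_1w$. This holds for a.e. $t$, and then for all $t>0$ by continuity. Set

$$\tilde m_t=\big(eP_1u_t^2+e\,t^{-2}\big)^{1/2},\qquad m_t=\min(5Kn,\tilde m_t),\qquad m_0=5Kn .$$

Then $m_t\ge u_t$ and $\int m_t\lesssim1$, while (S3) gives $|\nabla\ln m_t|\lesssim1$. The function $t\tilde m_t$ is nondecreasing in $t$ and at least $1$. Hence $1/\tilde m_t\le1/\tilde m_{t'}+(t-t')$, with $1/\tilde m_0=0$, and the same inequality holds for $m$.

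Finally, $m_t^2\le eP_1u_t^2+\min\{(5Kn)^2,e\,t^{-2}\}$. The integral of the last term over $t>0$ is $10\sqrt e\,Kn$. With (11), this gives $\int_0^T\|m_t\|^2dt\lesssim1$. ∎

### B.4 Proof of Lemma 4.3

Let $\mathcal B_t=1+D_t+\|m_t\|^2+\|\nabla u_t\|^2$, so that $\int_0^T\mathcal B_t\,dt\lesssim1$. We show that $N_t'\lesssim r\mathcal B_t$.

*Step 1: differentiating $N$.* A maximizer $\varphi_t$ in (8) exists by weak compactness. Using it as a competitor at a time $t'<t$ gives

$$N_t-N_{t'}\le\int\varphi_t(z_t-z_{t'})+\frac\ell2(t-t')\int m_{t'}m_t|\nabla\varphi_t|^2 .$$

Here $m$ is bounded and $\frac\ell2\int m_t|\nabla\varphi_t|^2\le\|z_t\|_1\le2$. Thus $N$ is the sum of an absolutely continuous function and a nonincreasing one, and $N_t-N_0\le\int_0^tN_\tau'\,d\tau$.

Fix a generic time and drop the subscript. With $\psi$ from Lemma 4.1, put

$$Q=\psi^2-U^2,\quad Y=\tfrac12(\psi^2-u^2),\quad\zeta=(\psi-u)_+,\quad F_1=\|m\nabla\varphi\|,\quad F_2=\|\zeta\nabla\varphi\|.$$

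Then $\|Q\|_1\lesssim\ell^2\mathcal B$ and $\|\zeta\|_{H^1}^2\lesssim\mathcal B$. Let $t'\uparrow t$, using $m_{t'}\le m_t(1+(t-t')\sup m)$. By (7) and (2),

$$N'\le-\int\nabla Y\cdot\nabla\varphi+\frac\ell2F_1^2+\Lambda^C\ell^2\mathcal B.\tag{19}$$

*Step 2: the optimality condition.* We derive the classical Lewy–Stampacchia inequality for this obstacle problem. Consider the functional

$$w\mapsto\int\big(z_+\min(w,1)-z_-\max(w,-1)\big)-\frac\ell2\int m|\nabla w|^2 .$$

Clipping $w$ to $[-1,1]$ does not decrease it, so $\varphi$ maximizes it over all of $H^1$. Comparing with $\varphi\pm\theta\xi$ for $\xi\ge0$ and $\theta\downarrow0$ gives $-\int z_-\xi\le\ell\int m\nabla\varphi\cdot\nabla\xi\le\int z_+\xi$. Hence there is $y\in L^2$ with

$$\ell\int m\nabla\varphi\cdot\nabla\xi=\int y\xi\quad(\xi\in H^1),\qquad-z_-\le y\le z_+ .\tag{20}$$

Optimality in $\mathcal K$ now reads $\int(z-y)(\xi-\varphi)\le0$ for all $\xi\in\mathcal K$, so $\|z-y\|_1\le\int(z-y)\varphi$. Therefore $y=z$ a.e. on $\{|\varphi|<1\}$. In particular, $y=z$ a.e. where $\nabla\varphi\ne0$.

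*Step 3: the coercive term.* Let $\rho=|y|\min(|z|/m,1)(U+u)$ and $X=\int\rho$. We claim

$$2yY/m\ge\rho-2|Q|.\tag{21}$$

Note that $2Y=z(U+u)+Q$ and $z\ge-u\ge-m$. There are three cases.

- If $|z|\le m$, then $2yY/m=\rho+yQ/m\ge\rho-|Q|$.
- If $z>m$ and $Y\ge0$, then $2yY/m\ge2yY/z\ge\rho-|Q|$.
- If $z>m$ and $Y<0$, then $|Q|\ge z(U+u)\ge\rho$, and $2yY/m\ge-zu^2/m\ge-zu\ge-|Q|$.

We also have $y^2u^2/m^2\le\rho$ everywhere, $y^2\le\rho$ where $|z|>m$, and $|y|^3/m\le\rho$ where $|z|\le m$. By Hölder's inequality,

$$\|yu/m\|\le X^{1/2},\qquad\|y\|\le X^{1/2}+X^{1/3}\|m\|^{1/3}.\tag{22}$$

*Step 4: the cost of the weight.* Taking $\xi=Y/m$ in (20) gives

$$-\int\nabla Y\cdot\nabla\varphi=-\frac1\ell\int\frac{yY}m-\int Y\,\nabla\ln m\cdot\nabla\varphi .$$

We have $|Y|\le u|\psi-u|+\zeta^2/2$. Where $\nabla\varphi\ne0$, Step 2 gives $\zeta\le|\psi-u|\le|y|+|Q|^{1/2}$. By (22), the last integral is therefore at most

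$$\Lambda^C\big[(X^{1/2}+\ell\mathcal B^{1/2})F_1+(\|y\|+\ell\mathcal B^{1/2})F_2\big]\tag{23}$$

in absolute value.

To bound $F_1$, take $\xi=m\varphi$ in (20). This gives $\ell F_1^2\le\|y\|\,\|m\|+\Lambda^C\ell\|m\|F_1$, so

$$\ell F_1^2\lesssim\|y\|\mathcal B^{1/2}+\ell\mathcal B .$$

To bound $F_2$, take $\xi=\zeta^2(1-\varphi)/m\ge0$. Where $y<0$ we have $U<u$, so $|y|\le m$ and $\zeta^2\le|Q|$. Thus $\int y\xi\ge-2\|Q\|_1$, and (20) gives

$$F_2^2\le\frac2\ell\|Q\|_1+\int(1-\varphi)\nabla\varphi\cdot(2\zeta\nabla\zeta-\zeta^2\nabla\ln m)\lesssim\ell\mathcal B+\mathcal B^{1/2}F_2 .$$

Hence $F_2\lesssim\mathcal B^{1/2}$.

*Step 5: conclusion.* Insert (21), (23) and these two bounds into (19). By Young's inequality and (22),

$$N'\le-\frac X{4\ell}+\Lambda^C\big(\ell\mathcal B+X^{1/2}\mathcal B^{1/2}+X^{1/3}\mathcal B^{2/3}\big)\lesssim\sqrt\ell\,\mathcal B=r\mathcal B .$$

By (S7), $N_0\le\|P_sh_0-u_0\|_1\le\|h_0-u_0\|_1+8\Lambda\sqrt s$. So $N_t\le\|h_0-u_0\|_1+\Lambda^Cr$.

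Using $\varphi=P_rw$ with $|w|\le1$ in (8), together with (S2), gives $\|P_rz_t\|_1\le N_t+2r\int m_t$. Finally, $\|P_ru_t-u_t\|_1\lesssim\sqrt r$ by (S7) and Lemma 4.2. ∎

### B.5 Proof of Lemma 4.4

The first claim is a Bakry–Émery computation; see Dolbeault et al. (2007) for this method for weighted porous medium equations. By (10),

$$\frac d{dt}\|\nabla u\|^2=-2\int u(\mathcal Lu)^2-2\int|\nabla u|^2\mathcal Lu\le-\frac23J^2+\frac43\int u|\nabla u|^2 .$$

Also $\frac d{dt}\|u\|^2=-2\int u|\nabla u|^2$. Therefore

$$\frac23\int_t^\infty J_\tau^2d\tau\le\|\nabla u_t\|^2+\frac23(\|u_t\|^2-1).$$

Integrate in $t$ and use (11).

For the second claim, note that $\|\nabla u\|^2=-\int u\mathcal Lu\le J$. By (9), $\sqrt u\,|\nabla u|\in H^1$. Testing $\mathcal Lu$ against this function gives

$$\int\frac{|\nabla u|^3}{\sqrt u}\le2\int\sqrt u\,|\nabla u|\big(|\mathcal Lu|+|\nabla^2u|\big)\le3J^{3/2}.$$

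Let $\delta=\|v-u\|_1$, $\Omega=\{v>2u\}$ and $\bar v=\min(v,2u)$. Since $\int_\Omega u\le\delta$, Hölder's inequality gives $\int_\Omega|\nabla u|^2\le3^{2/3}J\delta^{1/3}$. Since $|\bar v-u|\le\min(u,|v-u|)$, we have $\int(\bar v-u)^2/u\le\min(1,\delta)\le\delta^{2/3}$. Thus

$$\|\nabla v\|^2+4\int_\Omega|\nabla u|^2\ge\|\nabla\bar v\|^2\ge\|\nabla u\|^2-2\int(\bar v-u)\mathcal Lu\ge\|\nabla u\|^2-2J\delta^{1/3}.$$

The claim follows because $2+4\cdot3^{2/3}<11$. ∎

## C PROOFS OF THE RESULTS IN SECTION 3

### C.1 Proof of Theorem 3.1

Take $T=1+4/(\mu\epsilon)$, so that $\Phi(T)\le\epsilon/4$.

*Step 1: the basic estimate.* Let $u_0$ be $\Lambda$-regular with $\mathrm{Ent}(u_0)\le H_0$, and let $0<t_0\le1$. Put $\delta=\|h_0-u_0\|_1+\Lambda^C\sqrt r$. Lemma 4.4 with $v=P_rU_t$, Lemma 4.3 and (6) give

$$D_t\ge\|\nabla u_t\|^2-11J_t\delta^{1/3}-\Lambda^Cr(1+D_t)\qquad\text{for a.e. }t\le T.$$

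Integrate over $[t_0,\min(t,T)]$. Use (1), (3), (4), and Cauchy–Schwarz for $\int J_t\,dt$. This yields

$$H_{p_*}(p_t)\le\Phi(t)+\frac\epsilon4+\big[H_0-\mathrm{Ent}(u_{t_0})\big]+11\sqrt{(2+\tfrac1\mu)H_0\ln\tfrac T{t_0}}\;\delta^{1/3}+\Lambda^Cr.\tag{24}$$

For $t<t_0$, (24) also holds, because $H_{p_*}(p_t)\le H_0$ and $\mathrm{Ent}(u_{t_0})\le\Phi(t)$. It remains to make each of the last three terms at most $\epsilon/4$.

*Step 2: regularizing $h_0$.* Given $0<\eta<1$, choose $a\le1\le b$ with $\int(a-h_0)_+=\int(h_0-b)_+=\eta$. If $\int(h_0-1)_+\le\eta$, take $a=b=1$ instead. Let $v$ be $h_0$ clipped to $[a,b]$. Then $a\ge\eta$, $\int v=1$ and $\|v-h_0\|_1\le2\eta$. Since $(h_0-v)\ln v\ge0$, Gibbs' inequality gives $H_0\ge\int h_0\ln v\ge\mathrm{Ent}(v)$.

For $\lambda\ge2+\ln(b/a)$, set

$$u_0=\int_0^\infty e^{-\theta}P_{(1+\theta)/\lambda}v\,d\theta .$$

Then $\mathcal Lu_0=\lambda(u_0-P_{1/\lambda}v)\le\lambda u_0$. With (S3), this shows that $u_0$ is $2\lambda$-regular. Moreover $\mathrm{Ent}(u_0)\le H_0$, and $u_0\to v$ in $L^1$ as $\lambda\to\infty$.

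*Step 3: part (i).* Step 2 provides regular data $u_0^{(i)}\to h_0$ in $L^1$. By (12), the solutions $u^{(i)}$ converge in $C([0,T];L^1)$ to a curve that starts at $h_0$. Since $\mathrm{Ent}$ is lower semicontinuous in $L^1$, there is $t_0\in(0,1]$ with $\mathrm{Ent}(u^{(i)}_{t_0})\ge H_0-\epsilon/4$ for all large $i$.

With this $t_0$ fixed, choose $i$ so large that the fourth term of (24) is below $\epsilon/4$ when $r=0$. This fixes $\Lambda$. For all small $r=\sigma^{1/8}$, the last two terms are then each at most $\epsilon/4$.

*Step 4: part (ii).* Here $\|h_0\|^2=e^{R_0}$, $H_0\le R_0$ and $\|\nabla h_0\|_1=V_0$. Put $\beta=e^{R_0}/\eta$, so that $1/\beta\le a\le b\le\beta$. Choose

$$\lambda=(16\Theta/\eta)^2,\qquad\Lambda=2\lambda,\qquad t_0=\eta/(4\Lambda^2\beta).$$

This $\Lambda$ meets the requirements of Section 4. By (S7), $\|u_0-h_0\|_1\le2\eta+16V_0\lambda^{-1/2}\le3\eta$.

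The function $\mathcal Lu_0^2$ has mean zero and is at most $4\Lambda^2u_0^2$, so $\|\mathcal Lu_0^2\|_1\le8\Lambda^2\beta$. Applying (12) with the constant curve $u_0$ gives $\|u_{t_0}-u_0\|_1\le\eta$. By Gibbs' inequality,

$$\mathrm{Ent}(u_{t_0})\ge\int u_{t_0}\ln v\ge\int h_0\ln v-4\eta\ln\beta\ge H_0-\int h_0\ln_+\frac{h_0}b-4\eta\ln\beta .$$

Next, $h_0\ln_+(h_0/b)\le(h_0-b)_+(1+\ln\beta+h_0/\beta)$, and the right side has integral at most $\eta(2+\ln\beta)$. Thus $H_0-\mathrm{Ent}(u_{t_0})\le5\eta(2+\ln\beta)$.

If $r\le\Lambda^{-C}$ with $C$ large, then $\delta\le4\eta$ and the last term of (24) is at most $\eta$. Both $\ln\beta$ and $\ln(T/t_0)$ are at most $C(\Theta+\ln(1/\eta))$. So each of the last three terms of (24) is at most

$$C\,\Theta\,\big(\Theta+\ln(1/\eta)\big)\,\eta^{1/3}.$$

This is at most $\epsilon/4$ for $\eta=\Theta^{-C_1}$, with $C_1$ a large absolute constant. Then $\Lambda\le\Theta^C$, so every $\sigma=r^8\le\Theta^{-C}$ is admissible. ∎

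### C.2 Proof of Proposition 3.2

The Poincaré and Cramér–Rao inequalities give $\mu\le L=1$, so $\sigma\le1$.

*Construction.* Let $a_j(z,y)=\omega_\sigma(z-y)\chi_j(y)p_*(y)^{-1/2}$. Then $k_j(x,y):=\int a_j(z,x)a_j(z,y)\,dz=\chi_j(x)k(x,y)\chi_j(y)$. Define

$$G^j(z)=-\int(\nabla_y-\nabla f_*(y))a_j(z,y)\,p(y)\,dy,\qquad\phi^j(x)=\int(\nabla_y-\nabla f_*(y))k_j(x,y)\,p(y)\,dy .$$

The interaction defining $\phi^j$ is compactly supported, Lipschitz, and $C^1$ in $x$. Picard iteration therefore gives a global solution $p^j_t$, transported by $C^1$ diffeomorphisms. Along characteristics, $\ln h^j_t$ has the bounded derivative $-(\nabla-\nabla f_*)\cdot\phi^j$. Since $\phi^j(x)=-\int a_j(z,x)G^j(z)\,dz$, the mean of this derivative under $p^j_t$ is $-\int|G^j|^2dz$. So (1) holds with equality for the truncated kernel.

We have $p_*(y)^{-1/2}\le e^{|y|^2/4+O(1+|y|)}$ and $\sigma\le1$. Hence both interaction functions above have Gaussian decay in $y$, uniformly in $j$ and locally uniformly in the other variable. They converge to their untruncated versions, uniformly in $y$ and locally uniformly in the other variable.

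The entropy bound gives tightness, and the local bound on $\phi^j$ gives equicontinuity in time. Along a subsequence, $p_t^j\to p_t$ weakly for every $t$. Then $\phi^j_t\to\phi_t$ locally uniformly and $G^j_t\to G_t$ pointwise. The continuity equation passes to the limit, and (1) follows from Fatou's lemma and lower semicontinuity of KL.

*If $D<\infty$, then $q\in L^2$.* Put $\tau=\sigma^2/2$ and $w=\omega_\sigma*g$, which is smooth. The remainder $E=G-\sqrt{p_*}\nabla q$ satisfies

$$4|E|^2\le w\,\big((|\cdot|^2\omega_\sigma)*g\big)=d\tau w^2+\tau^2w\Delta w .$$

For compactly supported Lipschitz $0\le b\le1$, integration by parts gives $\int b^2w\Delta w\,dx\le\int w^2|\nabla b|^2dx$. Hence

$$\|b\nabla q\|\le\sqrt D+\tfrac12\sqrt{d\tau}\,\|bq\|+\tfrac\tau2\|q\nabla b\| .$$

Take $b=\chi_j(1+q/\kappa)^{-2}$, for which $q|\nabla b|\le2b|\nabla q|+\kappa|\nabla\chi_j|$. Absorb the gradient term and let $j\to\infty$. The bounded function $q_\kappa=q/(1+q/\kappa)$ then satisfies $\|\nabla q_\kappa\|\le2\sqrt D+\sqrt{d\tau}\|q_\kappa\|$.

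If $\alpha$ is a median of $q$, the Poincaré inequality gives $\|q_\kappa\|\le\alpha+3\mu^{-1/2}\|\nabla q_\kappa\|$. Since $3\sqrt{d\tau/\mu}\le1/\sqrt2$, the norms $\|q_\kappa\|$ stay bounded as $\kappa\to\infty$. ∎

### C.3 Proof of Corollary 3.3

As in Vempala & Wibisono (2019), smoothness gives $h_0\le(2\pi)^{-d/2}e^{f_*(x_*)}$. The minimum $f_*(x_*)$ is at most the differential entropy of $p_*$. This is at most $\frac d2\ln(2\pi e/\mu)$, because the covariance of $p_*$ is at most $I/\mu$. Thus $R_0\le\frac d2\ln(e/\mu)$.

Also $|\nabla\ln h_0(x)|\le2|x-x_*|$, so $V_0\le2\sqrt d$. Apply Theorem 3.1(ii) with $M=\sqrt d$, and Proposition 3.2. ∎

### C.4 Proof of Proposition 3.4

Let $\delta=M^2\sigma^2\le c^2\mu$. The function $\ln g$ is $\frac32$-smooth, so Jensen's inequality gives $\omega_\sigma*g\ge e^{-3\delta/4}g$. Hence

$$1\le e^{H_{p_*}(p)}\le\|h\|^2\le e^{3\delta/2}\|q\|^2 .$$

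For any unit direction, integration by parts gives $\int(\partial f_*)^4\le3$, so $\|\partial^2\sqrt{p_*}\|_{L^2(dx)}\le1$. Since $\omega$ is even, Taylor's formula gives $\|\omega_\sigma*\sqrt{p_*}-\sqrt{p_*}\|_{L^2(dx)}\le\delta/2$. Therefore $\int q\le1+\delta\|h\|/2$, and $(\int q)^2\le1+C\delta\|q\|^2$.

By (15), whose proof needs no restriction on $\sigma$, and the Poincaré inequality,

$$D\ge\tfrac12\|\nabla q\|^2-\delta\|q\|^2\ge\tfrac\mu2\big((1-C\delta/\mu)\|q\|^2-1\big)\ge\tfrac\mu2\big(e^{H_{p_*}(p)-C\delta/\mu}-1\big)\ge\tfrac\mu2H_{p_*}(p)-C\delta .$$

Grönwall's lemma gives the bound along the flow. ∎
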